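# Generalized kernel statistics and the local power of distance-based two-sample tests

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized kernel two-sample test reduces all pairwise distances among $N$ observations in $\mathbb R^d$ to two numbers. We ask what this reduction loses. We consider well-conditioned linear transforms of independent and identically distributed coordinates with a smooth, light-tailed density. The alternatives are local, and combine smooth, possibly nonlinear, deformations with Gaussian random shifts. When $N=o(d)$, the log-likelihood ratio of the entire distance matrix is asymptotically linear in these two numbers and in one statistic that ignores the sample labels. This determines the power envelope of all distance-based tests in the model, without Gaussian data. Fixed shifts at the detection boundary are covered when $N=o(d^{1/2})$, and this order cannot be raised for skewed coordinates. When $N/d\to\infty$ and the coordinates are independent, symmetric and non-Gaussian, the conclusion reverses: the distances retain all the information in the data about odd coordinatewise deformations, while the two numbers can retain none.

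## 1. Introduction

### 1.1. Background

Let $X_1,\ldots,X_m\sim P$ and $Y_1,\ldots,Y_n\sim Q$ be independent observations in $\mathbb R^d$, and consider testing $P=Q$. We call a test *distance-based* if it depends only on the sample labels and the Euclidean distances between observations. The class includes maximum mean discrepancy (MMD) tests with radial kernels (Gretton et al., 2012), energy tests, and tests on nearest-neighbour graphs or spanning trees (Chen & Friedman, 2017). More generally, it includes every test that is invariant under rigid motions.

Let $\alpha$ and $\beta$ be the averages of a kernel over distinct pairs within the first and second samples, and let $N=m+n$. Song & Chen (2024) observed that $\alpha$ and $\beta$ move in opposite directions under a change of scale in high dimensions, so that their signals cancel in the MMD. They proposed the Mahalanobis norm of $(\alpha,\beta)$ about its permutation mean, and showed that its square is

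$$\mathrm{GPK}=Z_W^2+Z_D^2.$$

Here $Z_W$ and $Z_D$ are the permutation-standardized versions of $m\alpha+n\beta$ and $m(m-1)\alpha-n(n-1)\beta$. The first is the standardized MMD, and the second recovers the cancelled signal.

### 1.2. A question about GPK

Since the MMD overlooked one pattern in the distances, GPK might overlook others. There are $N(N-1)/2$ distances, and for non-Gaussian data the likelihood depends on much more than means and variances.

As an example, let the coordinates be independent logistic variables with unit variance. Perturb each coordinate $x$ by a multiple of $g(x)$ of order $(Nd)^{-1/2}$, with opposite signs in the two samples, as in Theorem 4 below.

- Setting 1: a change of scale, $g(x)=5^{1/2}x$.
- Setting 2: a change of shape, with $g$ odd, uncorrelated with $x$, and scaled to have Fisher information $6.25$.

Table 1. *Limiting power at level 0.05, computed from Corollary 1 and Theorem 4*

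| | Setting 1 | Setting 2 |
|---|---|---|
| MMD | 0.05 | 0.05 |
| GPK | 0.60 | 0.05 |
| Best test based on $(Z_W,Z_D)$ | 0.80 | 0.05 |
| Best test based on the complete data | 0.85 | 0.80 |

The best distance-based test lies between the last two rows. We show that it matches the third row when $N/d\to0$ and the fourth when $N/d\to\infty$.

### 1.3. Related works and our contribution

High-dimensional power theory for kernel and distance tests has mainly treated one statistic at a time. Ramdas et al. (2015) compared the MMD and the energy statistic with tests designed for means. Zhu & Shao (2021), Gao & Shao (2023) and Yan & Zhang (2023) studied which moment differences such statistics detect at given orders of $N$ and $d$. Chen (2026) studied the nearest-neighbour counterparts of $Z_W$ and $Z_D$ under Gaussian scale alternatives. These analyses do not bound the power of an arbitrary function of the distances of non-Gaussian data.

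Two existing approaches can give such bounds. One averages an explicit likelihood over the rotation group, as Paindaveine & Verdebout (2020) do for directional data. This needs a tractable parametric family. The other approximates the whole matrix by a Gaussian matrix. For independent log-concave entries, Bubeck & Ganguly (2018) proved such an approximation in total variation for the off-diagonal Gram matrix when $d\gg N^3\log^2d$. It fails when $d\ll N^3$.

We obtain the likelihood ratio of the distance matrix throughout the range $N=o(d)$, without approximating its law (Theorem 2). The observed coordinates may be correlated and non-Gaussian, and the alternative may introduce nonlinear dependence. Theorems 3 and 4 show where the conclusion stops.

The proof rests on the fact that, when $N\ll d$, a small deformation which preserves expected inner products is nearly a data-dependent rotation. Bounding the information in an image measure by lifting a vector field is an idea from Malliavin calculus and from Ball et al. (2003), and was also used by Bubeck & Ganguly (2018). We represent quadratic forms as divergences by the method of Stein (1986). Auddy & Yuan (2023) showed that independent components with non-zero excess kurtosis can be estimated when $N\gg d$. Theorem 4 adds that consistency suffices for full testing efficiency.

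## 2. The Likelihood Ratio of the Distance Matrix

### 2.1. Notation

Throughout, $N,d\to\infty$ and $m/N$ has a limit in $(0,1)$. The pooled observations $Z_1,\ldots,Z_N$, with the first sample listed first, are the rows of a matrix $Z$ and have mean $\bar Z$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\langle\cdot,\cdot\rangle$ for its inner product. Define $e\in\mathbb R^N$ by

$$e_i=-\{n/(mN)\}^{1/2}\quad(i\le m),\qquad e_i=\{m/(nN)\}^{1/2}\quad(i>m),$$

so that $\sum_ie_i=0$ and $|e|=1$. The kernel is $\exp(-|x-y|^2/\hat\tau)$, where $\hat\tau$ is a fixed positive multiple of the median squared distance.

### 2.2. Local alternatives in high dimensions

**Condition 1.** We have $\zeta_i=\Gamma\varepsilon_i$ for $i=1,\ldots,N$, where the $d\times d$ matrix $\Gamma$ has singular values in $[1/K,K]$ for a constant $K$. The entries $\varepsilon_{ij}$ are independent, with mean zero, variance one and a fixed density $\exp(-V)$. The function $V$ is $C^2$, $V''$ is bounded, and $\liminf_{|x|\to\infty}\operatorname{sign}(x)V'(x)>0$.

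Normal and logistic laws and finite normal location mixtures qualify. Let $\mathbb P_0$ be the law of the data when $Z_i=\zeta_i$. Put

$$\Sigma=\Gamma\Gamma^T,\qquad \sigma_1^2=\operatorname{var}(|\zeta_1|^2),\qquad \sigma_2^2=2\operatorname{tr}(\Sigma^2).$$

Both variances are of exact order $d$. Let $\mathbb P_1$ be the law of the data when

$$Z_i=\zeta_i+u_i(\zeta_i)+e_i\xi,\tag{1}$$

where $u_i=u_X$ for $i\le m$ and $u_i=u_Y$ otherwise. The difference of the population means is $\{N/(mn)\}^{1/2}\xi$. With $\delta_i=2E\{\zeta_i^Tu_i(\zeta_i)\}$, define $h=(h_W,h_D,h_0)^T$ by

$$h_W=\frac{E|\xi|^2}{\sigma_2},\qquad h_D=\frac{\sum_ie_i\delta_i}{\sigma_1},\qquad h_0=\frac{\sum_i\delta_i}{N^{1/2}\sigma_1}.$$

**Condition 2.** The maps $u_X,u_Y:\mathbb R^d\to\mathbb R^d$ are $C^2$, with $Eu_i(\zeta_i)=0$. Their first and second derivatives have operator norms at most $\theta=\lambda(Nd)^{-1/2}$, where $1\le\lambda=o(d^{1/4})$. The vector $\xi\sim N_d(\mu,d^{-1/2}\Omega)$ is independent of $\varepsilon$, and $\Omega$ has operator norm at most $K$. The sequence $h$ is bounded.

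The usual local scale has $\lambda$ bounded, as for the change of scale $u_Y(x)=\theta x$. We also allow larger deformations, provided that their effect on the total variance stays local. A fixed shift has $\Omega=0$. When $\Omega\ne0$, power means power averaged over $\xi$.

### 2.3. Sufficiency of the components of GPK

Define the distance-based statistic $T=(T_W,T_D,T_0)^T$ by

$$T_W=\frac{|\sum_ie_iZ_i|^2-(N-1)^{-1}\sum_i|Z_i-\bar Z|^2}{\sigma_2},\qquad T_D=\frac{\sum_ie_i|Z_i-\bar Z|^2}{\sigma_1},$$

$$T_0=\frac{\sum_i|Z_i-\bar Z|^2-(N-1)\operatorname{tr}\Sigma}{N^{1/2}\sigma_1}.$$

**Theorem 1.** *Assume Condition 1, with any relative growth of $N$ and $d$. Under $\mathbb P_0$, the vector $T$ converges in distribution to $N_3(0,I)$, and*

$$Z_W=T_W+o_p(1),\qquad Z_D=T_D+o_p(1).$$

The proof is in Supplement A. Our main result is that the distances contain nothing further about the alternatives (1).

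**Theorem 2.** *Assume Conditions 1 and 2, and*

$$N(\lambda^2+|\mu|^2)/d\to0.\tag{2}$$

*Let $L$ be the density of the law of the distance matrix under $\mathbb P_1$ with respect to its law under $\mathbb P_0$. Then, under $\mathbb P_0$,*

$$\log L=h_WZ_W+h_DZ_D+h_0T_0-|h|^2/2+o_p(1).$$

The statistic $T_0$ ignores the labels, and $h_0$ measures a change of scale common to both samples. Put $\rho^2=h_W^2+h_D^2$. Let $\Phi$ be the standard normal distribution function and $z_{\alpha_0}=\Phi^{-1}(1-\alpha_0)$.

**Corollary 1.** *Fix the baseline laws in Condition 1, and consider all sequences (1) that satisfy the assumptions of Theorem 2. Let $\phi_N$ be any distance-based tests.*

*(i) Fix the limit of $h_0$. Every subsequence has a further subsequence and a test $\phi:\mathbb R^2\to[0,1]$ such that, for all these sequences, the power of $\phi_N$ is $E\phi(U_1+h_W,U_2+h_D)+o(1)$, where $U_1,U_2$ are independent standard normal variables.*

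*(ii) If $\phi_N$ has asymptotic level $\alpha_0$ along every such sequence with $P=Q$, its power is at most $\Phi(\rho-z_{\alpha_0})+o(1)$.*

*(iii) Under $\mathbb P_1$, $(Z_W-h_W,Z_D-h_D)$ converges to $N_2(0,I)$. Hence a linear combination of $Z_W$ and $Z_D$ attains the bound in (ii), and GPK is asymptotically $\chi^2_2$ with noncentrality $\rho^2$.*

Both results are proved in Supplement B.

**Remark 1.** Suppose that a distance-based test of level 0.05 has limiting power 0.8 in this model. Then $\rho^2\ge6.18$ in the limit, even if the test was designed with knowledge of $V$, $\Gamma$ and the alternative. GPK reaches that power at $\rho^2=9.64$. Multiplying both sample sizes by $c$, with the populations held fixed, multiplies $h_D^2$ by $c$ and $h_W^2$ by $c^2$. Thus GPK needs at most $1.56$ times as many observations.

**Remark 2.** For bounded $\lambda$ and $\mu=0$, condition (2) is $N=o(d)$. A fixed shift against which GPK has non-trivial power has $|\mu|^2$ of order $d^{1/2}$, and (2) then requires $N=o(d^{1/2})$.

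**Remark 3.** Theorem 2 is local, and makes no claim about fixed changes of shape. Among the simulation models of Song & Chen (2024), Condition 1 covers the autoregressive Gaussian model, but not the multivariate $t$ or chi-square models.

## 3. Larger Samples and Alternative Tests

### 3.1. Skewed coordinates

Skewness singles out a direction in $\mathbb R^d$, and the distances reveal enough of it to detect a shift along it.

**Theorem 3.** *Assume Condition 1 with $\Gamma=I$ and $E\varepsilon_{11}^3\ne0$. Let $u_X=u_Y=0$, and let $\xi=\mu$ be a multiple of the vector of ones. For every $\alpha_0\in(0,1)$ there is a constant $K_0$ with the following property. If $|\mu|^2\min(N/d,1)\ge K_0$, then for large $N$ some distance-based test of $\mathbb P_0$ against $\mathbb P_1$ has both error probabilities at most $\alpha_0$.*

The proof is in Supplement C. Take $d^{1/2}\ll N\le d$, $\lambda=1$ and $|\mu|^2=K_0d/N$. Then Condition 2 holds and $h\to0$, yet the two laws of the distances are well separated. So convergence to zero in (2) cannot be weakened to boundedness, and the order $d^{1/2}$ in Remark 2 cannot be raised.

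### 3.2. Sample sizes above the dimension

Let $g$ be a fixed non-zero odd $C^2$ function with bounded first and second derivatives. Put $\psi=gV'-g'$ and $\mathcal I=E\psi(\varepsilon_{11})^2$.

**Theorem 4.** *Assume Condition 1 with $\Gamma=I$ and a symmetric non-Gaussian density. Let $\xi=0$ and $u_i(x)=e_id^{-1/2}\{g(x_1),\ldots,g(x_d)\}^T$, and suppose that $N/d\to\infty$. There is a distance-based statistic $\hat S$ such that, under $\mathbb P_0$,*

$$\log(d\mathbb P_1/d\mathbb P_0)=\hat S-\mathcal I/2+o_p(1),\qquad \hat S\to N(0,\mathcal I)\ \text{in distribution}.$$

*Thus a distance-based test attains the complete-data power envelope $\Phi(\mathcal I^{1/2}-z_{\alpha_0})$. Under $\mathbb P_1$, $(Z_W,Z_D-h_D)$ still converges to $N_2(0,I)$, and*

$$h_D^2=\mathcal I\,\operatorname{corr}^2\{\psi(\varepsilon_{11}),\varepsilon_{11}^2\}.$$

The proof is in Supplement D. The statistic $\hat S$ uses $V$ and $g$, and we do not claim that it can be computed efficiently.

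For these alternatives, the information in the distances is $h_D^2$ when $N/d\to0$ and $\mathcal I$ when $N/d\to\infty$. We do not determine it when $N/d$ has a finite positive limit. In Table 1, Setting 1 has $h_D=2.5$ and $\mathcal I=5(\pi^2+3)/9$, and Setting 2 has $h_D=0$.

## Supplementary material

Constants $C$ do not depend on $N$ or $d$, and $\|R\|_p=(E|R|^p)^{1/p}$. Put $A=\Gamma^T\Gamma$ and $H=I-1_N1_N^T/N$. For a symmetric $N\times N$ matrix $B$, let

$$q_B(Z)=\langle B,ZZ^T\rangle-\operatorname{tr}B\operatorname{tr}\Sigma.$$

Write $\sigma_{ik}=\sigma_1$ if $i=k$ and $\sigma_{ik}=\sigma_2$ otherwise. The variables $\zeta_i^T\zeta_k$ $(i\le k)$ are uncorrelated, so

$$E\{q_B(\zeta)\,\zeta_i^T\zeta_k\}=\sigma_{ik}^2B_{ik},\qquad Eq_B(\zeta)^2=\sum_{i,k}\sigma_{ik}^2B_{ik}^2\le Cd|B|^2.\tag{3}$$

The coordinates of $T$ are the forms $q_B$ with matrices

$$B_W=\frac{ee^T-H/(N-1)}{\sigma_2},\qquad B_D=\frac{H\operatorname{diag}(e_i)H}{\sigma_1},\qquad B_0=\frac{H}{N^{1/2}\sigma_1}.$$

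Up to errors of Frobenius norm $O\{(Nd)^{-1/2}\}$, these are

$$\frac{ee^T-\operatorname{diag}(e_i^2)}{\sigma_2},\qquad\frac{\operatorname{diag}(e_i)}{\sigma_1},\qquad\frac{I}{N^{1/2}\sigma_1}.\tag{4}$$

By (3), such errors change $q_B(\zeta)$ by $O(N^{-1/2})$ in $L^2$.

### A. Proof of Theorem 1

By (3) and (4), $\operatorname{cov}(T)\to I$. A fixed linear combination of the coordinates of $T$ is a centred quadratic form in $\varepsilon$, whose matrix $B\otimes A$ has operator norm $O(d^{-1/2})$. For independent and identically distributed standardized variables with $0<\operatorname{var}(\varepsilon_{11}^2)<\infty$, a standardized quadratic form is asymptotically normal when the ratio of its operator norm to its Frobenius norm vanishes (Bhansali et al., 2007). This proves the first assertion.

Every symmetric array $(k_{ij})_{i\ne j}$ has an orthogonal decomposition

$$k_{ij}=\bar k+(a_i+a_j)+b_{ij},\qquad\sum_ia_i=0,\qquad\sum_{j\ne i}b_{ij}=0.$$

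The middle part has squared norm $2(N-2)|a|^2$. We give all arrays a zero diagonal.

The sum of $b_{ij}$ within either sample is $mn\,e^Tbe/N$. Expanding its square shows that its permutation variance is

$$2|b|^2\frac{m(m-1)n(n-1)}{N(N-1)(N-2)(N-3)}.$$

Also, $m\alpha+n\beta$ does not depend on $a$, and $m(m-1)\alpha-n(n-1)\beta$ does not depend on $b$. Therefore

$$Z_W=c_N\,e^Tbe/|b|,\qquad Z_D=-(N-1)^{1/2}e^Ta/|a|,\qquad c_N\sim N/\sqrt2.\tag{5}$$

The numerators are linear isometries from the spaces of $b$ and $a$ into $L^2$ of the permutation distribution. The data are exchangeable under $\mathbb P_0$. Hence replacing $b$ or $a$ by a permutation-equivariant approximation in the same space, with relative error $o_p(1)$, changes (5) by $o_p(1)$.

Put $r_i=|\zeta_i|^2-\operatorname{tr}\Sigma$ and $x_{ij}=\zeta_i^T\zeta_j$. Their fourth moments are $O(d^2)$, and $\hat\tau/\operatorname{tr}\Sigma$ converges in probability to a positive constant. By Taylor's theorem, an increasing affine transform of the kernel array equals

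$$-r_i-r_j+2x_{ij}+\nu_{ij},\qquad|\nu_{ij}|\le O_p(d^{-1})(r_i+r_j-2x_{ij})^2,$$

with a common $O_p$ factor. Thus $|\nu|=O_p(N)$.

Let $(\bar k',a',b')$ be the decomposition of $2x$. The $x_{ij}$ $(i<j)$ are centred and uncorrelated, and the first two parts lie in a space of dimension $N$. Their expected squared norm is therefore $O(Nd)$. This gives $\bar k'=O_p\{(d/N)^{1/2}\}$ and $|a'|=O_p(d^{1/2})$. With Chebyshev's inequality for $|x|^2$ and $|r|^2$, we obtain

$$|b'|=\sqrt2N\sigma_2\{1+o_p(1)\},\qquad e^Tb'e=2e^Txe+o_p(d^{1/2}),\qquad|Hr|=N^{1/2}\sigma_1\{1+o_p(1)\}.$$

Finally, $|b-b'|=O_p(N)$ and $|a+Hr|=O_p(d^{1/2}+N^{1/2})$. We may therefore use $b'$ and $-Hr$ in (5). This gives $Z_W=e^Txe/\sigma_2+o_p(1)$ and $Z_D=e^Tr/\sigma_1+o_p(1)$, and (4) completes the proof. $\square$

### B. Proofs of Theorem 2 and Corollary 1

**Preliminaries.** The tail condition on $V'$ gives exponential tails and a Poincaré inequality (Bakry et al., 2008). Write $\xi=\mu+d^{-1/4}\Omega^{1/2}\omega$ with $\omega$ standard normal. By tensorization, $\operatorname{var}f\le CE|\nabla f|^2$ for functions $f$ of $(\varepsilon,\omega)$.

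The random arrays below are locally Lipschitz in $(\varepsilon,\omega)$, and they and their derivatives grow at most polynomially. For such an array $R$, put

$$\|R\|_S^2=E|R|^2+E|\nabla_\varepsilon R|^2,$$

where the last term sums the squares of all partial derivatives in $\varepsilon$. For an $N\times d$ array, put

$$\nabla^*R=\sum_{i,j}\{V'(\varepsilon_{ij})R_{ij}-\partial R_{ij}/\partial\varepsilon_{ij}\}.$$

Integration by parts gives

$$E\langle\nabla_\varepsilon f,R\rangle=E(f\,\nabla^*R),\qquad E(\nabla^*R)^2\le C\|R\|_S^2.\tag{6}$$

Indeed, $E(\nabla^*R)^2=E\sum_{i,j}V''(\varepsilon_{ij})R_{ij}^2+E\operatorname{tr}\{(\nabla_\varepsilon R)^2\}$ for smooth compactly supported $R$, and the general case follows by approximation.

The distance matrix and $G=HZZ^TH$ determine each other. Within the linear space of symmetric matrices with $G=HGH$, let $\mathcal G$ be the open set on which all eigenvalues on the range of $H$ exceed $c_0d$, where $c_0=1/(6K^2)$.

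Append independent rows to $\varepsilon$ until there are $\lfloor d/4\rfloor$ of them. The least eigenvalue of the resulting Gram matrix, divided by $d$, tends to $1/4$ (Bai & Yin, 1993). By interlacing,

$$\mathbb P_0(G\in\mathcal G)\to1.\tag{7}$$

Let $\mathcal F$ be the class of functions $F(Z)=f(G)$ with $f\in C_c^\infty(\mathcal G)$ and $|f|\le1$.

We connect $\mathbb P_0$ to $\mathbb P_1$ by first adding the shift and then the deformation. For $0\le\tau\le2$, set $s=\min(\tau,1)$, $t=\max(\tau-1,0)$ and

$$Z_i=\zeta_i+s^{1/2}e_i\xi+tu_i(\zeta_i),\qquad h(\tau)=(sh_W,th_D,th_0)^T.$$

The matrices $J_i=\partial Z_i/\partial\varepsilon_i$ and their inverses have bounded operator norms, since $\theta\to0$. Each $Z_i$ is $C$-Lipschitz in $(\varepsilon,\omega)$. Condition 2 gives, for each fixed $p$,

$$\|u_i(\zeta_i)\|_p\le C\lambda N^{-1/2},\qquad\|\xi\|_p\le Cd^{1/4},\qquad\|Z_i\|_p\le Cd^{1/2}.\tag{8}$$

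Moreover,

$$E(ZZ^T)=(\operatorname{tr}\Sigma)I+sE|\xi|^2ee^T+\operatorname{diag}\{t\delta_i+t^2E|u_i(\zeta_i)|^2\},\tag{9}$$

where $\delta_i=\sigma_1(h_De_i+h_0N^{-1/2})$ because $\delta_i$ is constant within samples.

The first lemma says that a velocity field has little effect on the law of the distances if it changes the inner products little.

**Lemma 1.** *Let $\Xi$ be a random $N\times d$ array, and put $M=\Xi Z^T+Z\Xi^T$. For all $F\in\mathcal F$,*

$$|E\langle\nabla F(Z),\Xi\rangle|^2\le Cd^{-1}(1+t\lambda^2/N)\|M\|_S^2.$$

*Proof.* Let $\Theta$ be obtained from $HZ$ by applying $x\mapsto x/\max(x^2,c_0d)$ to its singular values. Its operator norm is at most $(c_0d)^{-1/2}$.

As a function of $HZ$, $\Theta$ is $(c_0d)^{-1}$-Lipschitz in Frobenius norm. To see this, recall that a scalar function keeps its Lipschitz constant when applied to symmetric matrices in that norm. Apply the odd function above to the symmetric block matrix with off-diagonal blocks $HZ$ and $(HZ)^T$.

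Put $R=M\Theta/2$. On $\{G\in\mathcal G\}$ we have $\Theta Z^TH=H$, and hence

$$H(RZ^T+ZR^T)H=HMH.$$

Thus $G$ has the same derivative in the directions $R$ and $\Xi$. Since $\nabla F$ vanishes off this event, $\langle\nabla F,\Xi\rangle=\langle\nabla F,R\rangle$ everywhere.

Clearly $|R|^2\le C|M|^2/d$. Differentiating the factor $M$ in $R$ contributes at most $C|\nabla_\varepsilon M|^2/d$ to $|\nabla_\varepsilon R|^2$. With $M$ held fixed, each of the $d$ entries in row $i$ of $M\Theta$ has gradient of norm at most $C|M_i|/d$, where $M_i$ is row $i$ of $M$. Summing gives $\|R\|_S^2\le C\|M\|_S^2/d$.

Let $\tilde R_i=J_i^{-1}R_i$, so that $\langle\nabla F,R\rangle=\langle\nabla_\varepsilon\{F(Z)\},\tilde R\rangle$. The matrix $J_i$ depends only on $\varepsilon_i$, and each of its $d$ partial derivatives has operator norm at most $Ct\theta$. Hence $\|\tilde R\|_S^2\le C(1+td\theta^2)\|R\|_S^2$. Since $d\theta^2=\lambda^2/N$, the result follows from (6). $\square$

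Define $B=B(\tau)$ by

$$B_{ik}=\sigma_{ik}^{-2}\,\frac{d}{d\tau}E(Z_i^TZ_k).$$

By (8) and (9),

$$\max_i\sum_kB_{ik}^2\le C/(Nd).\tag{10}$$

**Lemma 2.** *Uniformly in $F\in\mathcal F$ and $\tau\in(0,1)\cup(1,2)$,*

$$\frac d{d\tau}EF(Z)=E\{F(Z)q_B(\zeta)\}+o(1)\,\tau^{-1/2}.$$

*Proof.* We represent both expectations by velocity fields and apply Lemma 1 to the difference.

*The first field.* For smooth $F$ whose derivatives grow polynomially,

$$\frac d{d\tau}EF(Z)=E\langle\nabla F,\Xi^0\rangle.\tag{11}$$

For $\tau>1$ this holds with $\Xi_i^0=u_i(\zeta_i)$. For $\tau<1$ it holds with

$$\Xi_i^0=\tfrac12e_i(s^{-1/2}\mu+d^{-1/2}\Omega\varphi),\qquad\varphi=\sum_ke_k\Gamma^{-T}V'(\varepsilon_k),$$

where $V'$ acts coordinatewise. To verify this, put $\partial_j=\sum_ie_i\,\partial/\partial Z_{ij}$. The centred Gaussian part of $\xi$ contributes $\tfrac12d^{-1/2}\sum_{j,l}\Omega_{jl}E(\partial_j\partial_lF)$ to the derivative. Integration by parts in $\zeta$ gives $E(\partial_j\partial_lF)=E(\varphi_l\,\partial_jF)$.

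Let $M^0=\Xi^0Z^T+Z(\Xi^0)^T$. Applying (11) to the function $Z_i^TZ_k$ gives $EM^0_{ik}=\sigma_{ik}^2B_{ik}$.

Put $\kappa=1+|\mu|s^{-1/2}$ for $\tau<1$ and $\kappa=\lambda$ for $\tau>1$. Then $\|\Xi_i^0\|_2\le C\kappa N^{-1/2}$, and $\Xi_i^0$ is $C\kappa(Nd)^{-1/2}$-Lipschitz. By (8), the gradient in $(\varepsilon,\omega)$ satisfies

$$\|\nabla M^0_{ik}\|_2\le C\kappa N^{-1/2}.\tag{12}$$

*The second field.* Let

$$\eta_1(x)=\int_x^\infty y\exp\{V(x)-V(y)\}\,dy,\qquad\eta_2(x)=\int_x^\infty(y^2-1)\exp\{V(x)-V(y)\}\,dy.$$

They solve $V'\eta_1-\eta_1'=x$ and $V'\eta_2-\eta_2'=x^2-1$. Each integral also equals minus the integral over $(-\infty,x)$. Condition 1 therefore shows that both functions and their first derivatives grow at most polynomially. Define

$$w_{ij}=\eta_1(\varepsilon_{ij})\{(B\varepsilon A)_{ij}-B_{ii}A_{jj}\varepsilon_{ij}\}+B_{ii}A_{jj}\eta_2(\varepsilon_{ij}).$$

The expression in braces does not involve $\varepsilon_{ij}$, so $\nabla^*w=q_B(\zeta)$. With $\Xi_i^1=J_iw_i$, equation (6) gives

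$$E\{F(Z)q_B(\zeta)\}=E\langle\nabla F,\Xi^1\rangle.$$

The derivatives of $w$ have the form

$$\partial w_{ij}/\partial\varepsilon_{kl}=\eta_1(\varepsilon_{ij})B_{ik}A_{jl}+1\{(k,l)=(i,j)\}\,v_{ij}.\tag{13}$$

By (10) and Rosenthal's inequality, $\|w_{ij}\|_p+\|v_{ij}\|_p\le C(Nd)^{-1/2}$ for each fixed $p\ge2$. In particular, $\|w_i\|_p\le CN^{-1/2}$.

Let $M^1=\Xi^1Z^T+Z(\Xi^1)^T$. Then $M^1_{ik}=w_i^Ty^{ik}+w_k^Ty^{ki}$, where $y^{ik}=J_i^TZ_k$. By (8) and $\lambda=o(d^{1/4})$,

$$\|y^{ik}-A\varepsilon_k\|_p\le Cd^{1/4}N^{-1/2}.\tag{14}$$

Replacing $y^{ik},y^{ki}$ by $A\varepsilon_k,A\varepsilon_i$ turns $M^1_{ik}$ into $\langle w,\nabla_\varepsilon(\zeta_i^T\zeta_k)\rangle$. By (6) and (3), this has mean $\sigma_{ik}^2B_{ik}=EM^0_{ik}$. Hence

$$|E(M^0_{ik}-M^1_{ik})|\le Cd^{1/4}/N.\tag{15}$$

We next bound the gradient of $w_i^Ty$, where $y=y^{ik}$. The Jacobian of $y$ has operator norm at most $C(1+t\theta|Z_k|)$, so differentiating $y$ contributes at most $C\kappa N^{-1/2}$ in $L^2$. For the other factor, (10) and (13) give

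$$\Big|\sum_jy_j\nabla w_{ij}\Big|^2\le C\sum_j\{(Nd)^{-1}\eta_1(\varepsilon_{ij})^2+v_{ij}^2\}\,y_j^2.$$

The coordinates of $A\varepsilon_k$ have bounded fourth moments, so (14) implies $E\sum_jy_j^4\le Cd$. By the Cauchy–Schwarz inequality, the last display has mean at most $C/N$. Thus (12) also holds for $M^1$.

*Comparison.* These gradient bounds, (15) and the Poincaré inequality give

$$\|M^0-M^1\|_S^2\le C(\kappa^2N+d^{1/2}).$$

By Lemma 1, the squared error in the statement is at most

$$C\Big\{\frac{N(1+|\mu|^2)}{ds}+\frac1{d^{1/2}}\Big\}\quad(\tau<1),\qquad C\Big(\frac{N\lambda^2}d+\frac{\lambda^4}d+\frac{\lambda^2}{d^{1/2}}\Big)\quad(\tau>1).$$

Condition 2 and (2) complete the proof. $\square$

**Lemma 3.** *Uniformly in $\tau\in(0,1)\cup(1,2)$,*

$$\big\|q_B(\zeta)-h'(\tau)^T\{T(Z)-h(\tau)\}\big\|_2\to0.$$

*Proof.* By (8) and (9), $B$ is within $O\{(Nd)^{-1/2}\}$ in Frobenius norm of the combination of the matrices (4) with coefficients $h'(\tau)$. Hence $q_B(\zeta)-h'(\tau)^TT(\zeta)\to0$ in $L^2$. It remains to show that $T(Z)-T(\zeta)-h(\tau)\to0$ in $L^2$.

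Taking inner products of (9) with $B_W,B_D,B_0$ gives $ET(Z)=h(\tau)+O(N^{-1/2})$.

For the variance, let $B_*$ be one of these three matrices, so that $|B_*|^2\le C/d$. Expand $ZZ^T-\zeta\zeta^T$. By (8) and the Poincaré inequality, the terms containing some $u_i$ have variance at most $C\lambda^2/N$ in each entry. Their inner product with $B_*$ thus has variance at most $CN\lambda^2/d$. The other terms contribute

$$2s^{1/2}e^TB_*\zeta\xi+s|\xi|^2e^TB_*e.$$

The first has second moment at most $C|B_*|^2E|\xi|^2\le Cd^{-1/2}$. The second has variance at most $C/d$, since $\operatorname{var}(|\xi|^2)\le C$. $\square$

*Proof of Theorem 2.* The density $L$ exists because $\mathbb P_1$ has a Lebesgue density and that of $\mathbb P_0$ is positive. Fix $r>0$, and let $F\in\mathcal F$ have $f$ supported in the open set $\mathcal G_r=\mathcal G\cap\{|T|<r\}$. Define

$$F_\tau=F\exp\big[\{h-h(\tau)\}^TT-|h|^2/2+|h(\tau)|^2/2\big].$$

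Then $F_\tau/C_r\in\mathcal F$ for a constant $C_r$, and

$$\partial F_\tau/\partial\tau=-h'(\tau)^T\{T-h(\tau)\}F_\tau.$$

By Lemmas 2 and 3, the total derivative of $EF_\tau(Z)$ along the path is $o(1)\tau^{-1/2}$, uniformly in $F$. Integrating over $[0,2]$ gives

$$E_0\big[F\{L-\exp(h^TT-|h|^2/2)\}\big]=o(1),$$

where $E_0$ is expectation under $\mathbb P_0$. The total variation of a finite measure on an open set is the supremum of its integrals against smooth, compactly supported functions bounded by one. Therefore

$$E_0\big\{|L-\exp(h^TT-|h|^2/2)|\,1(G\in\mathcal G_r)\big\}\to0.$$

By (7) and tightness of $T$, letting $r$ increase shows that $L=\exp(h^TT-|h|^2/2)+o_p(1)$. Take logarithms and apply Theorem 1. $\square$

*Proof of Corollary 1.* Along a subsequence, $(\phi_N,T)$ converges in distribution under $\mathbb P_0$ to some $(\phi_\infty,U)$ with $U\sim N_3(0,I)$. This subsequence does not depend on the alternative.

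Since $h$ is bounded, it suffices to treat convergent $h$. Then $L$ is uniformly integrable, because it and its limit both have mean one. The power $E_0(\phi_NL)$ therefore tends to $E\{\phi_\infty\exp(h^TU-|h|^2/2)\}$. This proves (i) with

$$\phi(U_1,U_2)=E\{\phi_\infty\exp(h_0U_3-h_0^2/2)\mid U_1,U_2\}.$$

Every value of $h_0$ occurs under $P=Q$: take $\xi=0$ and $u_X=u_Y$ a multiple of the identity of order $(Nd)^{-1/2}$. Under the assumption of (ii), $\phi$ thus has level $\alpha_0$, and the Neyman–Pearson lemma gives the bound. Part (iii) follows from Theorems 1 and 2 and Le Cam's third lemma. $\square$

### C. Proof of Theorem 3

Form $\lfloor m/6\rfloor$ disjoint triples $(x,x',x'')$ from the first sample. Let $\bar R$ be the average over these triples of

$$R=(|x-x''|^2-|x'-x''|^2)(x-x').$$

Its law is the same under both hypotheses. With $\kappa_3=E\varepsilon_{11}^3$, direct calculation gives $ER=2\kappa_31_d$. The scalar factor in $R$ has fourth moment $O(d^2)$, so $E|R|^2\le Cd^2$ and $E(\mu^TR)^2\le Cd|\mu|^2$. It follows that

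$$|\mu^T\bar R|=2|\kappa_3|d^{1/2}|\mu|\{1+o_p(1)\},\qquad E|\bar R|^2\le C(d+d^2/N).$$

Hence there is $c>0$, depending on $\alpha_0$, such that for large $N$, with probability at least $1-\alpha_0/2$,

$$|\mu^T\bar R|/|\bar R|\ge c|\mu|\min(N/d,1)^{1/2}\ge cK_0^{1/2}.$$

Let $\bar X'$ be the mean of the unused observations of the first sample, and put

$$S=(mn/N)^{1/2}\,\bar R^T(\bar Y-\bar X')/|\bar R|.$$

This statistic is invariant under rigid motions, so it is distance-based. Given $\bar R$, it has bounded variance. Its conditional mean is zero under $\mathbb P_0$ and $\mu^T\bar R/|\bar R|$ under $\mathbb P_1$.

By Chebyshev's inequality, there is a constant $C_0$ such that $S$ is within $C_0$ of its conditional mean with probability at least $1-\alpha_0/2$. Reject when $|S|>C_0$, and take $K_0>(2C_0/c)^2$. $\square$

### D. Proof of Theorem 4

The family of laws of $\varepsilon_{11}+tg(\varepsilon_{11})$ is differentiable in quadratic mean at $t=0$, with score $\psi$. The $Nd$ coefficients $e_id^{-1/2}$ tend to zero uniformly, and their squares sum to one. The usual likelihood expansion (van der Vaart, 1998, Ch. 7) gives

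$$\log(d\mathbb P_1/d\mathbb P_0)=S_\psi-\mathcal I/2+o_p(1),\qquad S_\psi=d^{-1/2}\sum_{i,j}e_i\psi(Z_{ij}).$$

Under $\mathbb P_0$, $(T_W,T_D,S_\psi)$ is a normalized sum over the $d$ independent columns, whose terms have bounded fourth moments. It is therefore asymptotically normal. Since $E\{\psi(\varepsilon_{11})\varepsilon_{11}^2\}=2E\{\varepsilon_{11}g(\varepsilon_{11})\}$, the covariances of $S_\psi$ with $T_W$ and $T_D$ tend to $0$ and $h_D$. Theorem 1 and Le Cam's third lemma give the assertions about $(Z_W,Z_D)$.

It remains to approximate $S_\psi$ by a distance-based statistic under $\mathbb P_0$.

**Recovering the axes.** Put $N_0=\lceil(Nd)^{1/2}\rceil$, so that $d\ll N_0\ll N$. Let $\bar Z_0$ be the mean of the first $N_0$ observations. For an orthogonal matrix $O$ with rows $O_j^T$, put

$$\ell_V(O)=(N_0d)^{-1}\sum_{i\le N_0}\sum_jV\{O_j^T(Z_i-\bar Z_0)\}.$$

The distances determine the coordinates of all observations in the frame obtained from the first $d+1$ points by Gram–Schmidt orthogonalization. Choose a minimizer $\hat O$ of $\ell_V$ measurably in that frame. Then every $\hat Z_i=\hat O(Z_i-\bar Z_0)$ is distance-based, and $\hat O$ depends only on the first $N_0$ observations.

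For a fixed large $b$, the function $V_b=\min(V,b)$ is Lipschitz. We claim that

$$\sup_O\Big|\ell_{V_b}(O)-d^{-1}\sum_jEV_b(O_j^T\varepsilon_1)\Big|=o_p(1).\tag{16}$$

Dropping $\bar Z_0$ costs at most $C|\bar Z_0|d^{-1/2}=o_p(1)$. Given $\eta>0$, couple each $\varepsilon_{ij}$ with a Lipschitz function of a standard normal variable, at $L^2$ distance at most $\eta$. This replacement changes both terms in (16) by at most $C\eta+o_p(1)$, uniformly in $O$.

After the replacement, Gaussian concentration bounds the probability of a deviation $\eta$ at a fixed $O$ by $2\exp(-c_\eta N_0d)$. The orthogonal group has an $\eta$-net in operator norm with at most $(3/\eta)^{d^2}$ points. Moving to the net changes both terms by at most $C\eta+o_p(1)$. Since $N_0\gg d$, a union bound proves (16).

For a unit vector $o$, let $\Delta(o)=EV(o^T\varepsilon_1)-EV(\varepsilon_{11})$. We have $0\le V(x)-V_b(x)\le C(1+x^4)/b$, with $C$ independent of $b$, and

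$$\ell_{V_b}(\hat O)\le\ell_V(\hat O)\le\ell_V(I)=EV(\varepsilon_{11})+o_p(1).$$

Letting $b$ increase, (16) gives $d^{-1}\sum_j\Delta(\hat O_j)\le o_p(1)$.

By the entropy power inequality (Stam, 1959), the entropy of $o^T\varepsilon_1$ is at least that of $\varepsilon_{11}$. Hence $\Delta(o)$ is at least the Kullback–Leibler divergence of the law of $o^T\varepsilon_1$ from that of $\varepsilon_{11}$. In particular, $\Delta\ge0$.

If $\Delta(o)\to0$ along unit vectors of any dimensions, these laws converge, and so do their moments. Some cumulant of $\varepsilon_{11}$ of order $r\ge4$ is non-zero. Thus $\sum_lo_l^r\to1$, which forces $\max_l|o_l|\to1$.

So, for each $\eta>0$, all but $o_p(d)$ rows of $\hat O$ are within $\eta$ of signed coordinate vectors. For small $\eta$, orthogonality makes these coordinates distinct. Therefore $|\hat O-\Pi|^2=o_p(d)$ for a signed permutation matrix $\Pi$ that depends only on the first $N_0$ observations.

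**Recovering the score.** Let $\chi$ be smooth, even and compactly supported. Put $\Psi(x)=\sum_j\chi(x_j)$ and $\hat\Psi(x)=\Psi\{\hat O(x-\bar Z_0)\}$. Since $\Psi$ is invariant under signed permutations, we may assume $\Pi=I$. Then

$$\nabla(\hat\Psi-\Psi)(x)=\hat O^T\big[\chi'\{\hat O(x-\bar Z_0)\}-\chi'(x)\big]+(\hat O-I)^T\chi'(x).$$

For a new observation $x$, the coordinates of $\chi'(x)$ are independent, and they are centred by symmetry. Conditionally on the first $N_0$ observations, the Poincaré inequality gives

$$\operatorname{var}(\hat\Psi-\Psi)\le C(|\hat O-I|^2+|\bar Z_0|^2)=o_p(d).\tag{17}$$

Obtain $\tilde e$ from $e$ by setting its first $N_0$ entries to zero and centring the rest. Then $|\tilde e-e|\to0$. The statistic

$$\hat S_\chi=d^{-1/2}\sum_i\tilde e_i\Psi(\hat Z_i)$$

is distance-based. Because $\sum_i\tilde e_i=0$, the conditional mean of $\hat\Psi-\Psi$ cancels, and (17) gives $\hat S_\chi=S_\chi+o_p(1)$.

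Finally, $\|S_\chi-S_\psi\|_2\le\|\chi(\varepsilon_{11})-\psi(\varepsilon_{11})\|_2$, and $\psi$ is even. Letting $\chi$ approach $\psi$ sufficiently slowly gives the required $\hat S$. $\square$
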